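# Sharp sparsity thresholds for the oracle property in high-dimensional diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence statements after variable selection usually rest on the oracle property, but for diffusion processes it is not known how many active parameters this property tolerates. We answer the question for the adaptive Lasso in a $d$-dimensional ergodic diffusion, observed up to time $T$, whose drift involves $s$ functions from a bounded dictionary. For fixed $d\ge 3$, asymptotic normality holds when $s=o(T^{d/(2d-2)})$, and this condition cannot be weakened. The threshold is $T$, up to logarithms, when $d\le2$, and it is $\sqrt T$ when the dimension is unrestricted. The previously known condition required $s=o(T^{1/4})$. The obstruction is an explicit bias, which also affects the maximum likelihood estimator on the true support. We construct a refitted estimator that is asymptotically normal, with the inverse Fisher information as variance, in every dimension as soon as $s\log^2T=o(T)$.

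## 1 Introduction

The drift of a stochastic differential equation is often modelled by choosing a few terms from a long list of candidates. Penalised likelihood is a standard tool for this task, and its estimation error has been studied for Ornstein–Uhlenbeck processes [GM19], general drifts [CMP25] and Lévy-driven models [DJ26]. Much less is known about the distribution of these estimators when the number of selected terms is large.

We consider a continuously observed trajectory $(X_t)_{t\in[0,T]}$ of the $d$-dimensional diffusion
$$dX_t=-b_{\theta_0}(X_t)\,dt+dW_t,\qquad b_\theta=\phi_0+\sum_{j=1}^p\theta^j\phi_j. \tag{1.1}$$
The vector fields $\phi_j$ are known, and $\theta_0$ has a support $\mathcal S$ of size $s$. Given data-dependent weights $w_j$, the adaptive Lasso of Zou [Zou06] is
$$\widehat\theta\in\operatorname*{arg\,min}_{\theta\in\mathbb R^p}\Big\{L_T(\theta)+\lambda\sum_j w_j|\theta^j|\Big\},\qquad L_T(\theta)=\frac1T\int_0^T b_\theta(X_t)^\star dX_t+\frac1{2T}\int_0^T\|b_\theta(X_t)\|^2dt .$$
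It has the *oracle property* if it recovers $\mathcal S$ and is asymptotically normal on $\mathcal S$, with the inverse Fisher information as variance. For a fixed number of parameters this was shown in [DI12, GM19]. Marushkevych, Pina and Podolskij [MPP25, Theorems 2.5 and 2.6] allowed $s$ and $p$ to grow, including the case $p\gg d$. When the other model constants are of order one, their central limit theorem requires $s^4\log^2s=o(T)$.

The function $L_T$ is quadratic, exactly as in linear regression. In regression with $n$ independent observations, least squares remains asymptotically normal for $s$ almost as large as $n$ [BCCK15]. This raises the question we study: *how large can $s$ be in the diffusion model, and is an oracle who knows $\mathcal S$ asymptotically normal in the first place?*

The answer depends on the dimension of the state space, even though the dictionary need not have any spatial structure. Theorems 2.3, 3.1 and 4.1 give the following picture.

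| Estimator | Dimension | Asymptotically normal if | Sharpness |
|---|---|---|---|
| adaptive Lasso | $d\le2$ | $s\log^4s=o(T)$ | exponent is optimal |
| adaptive Lasso | fixed $d\ge3$ | $s=o(T^{d/(2d-2)})$ | condition is optimal |
| adaptive Lasso | unrestricted | $s=o(T^{1/2})$ | condition is optimal |
| refitted estimator | unrestricted | $s\log^2T=o(T)$ | exponent is optimal |

The difference from regression is that the noise moves the process, and hence the future design. The resulting bias of order $1/T$ is classical for fixed $s$ [Hur50, TC09].

The closest results for growing $s$ concern discrete time. The normality conditions of Chen and Christensen [CC15] for dependent regressors amount to $s^2=o(n)$, up to logarithms. Mikusheva and Sølvsten [MS25] show that feedback can produce a least squares bias of order $s/n$. The barrier $s^2=o(n)$ also appears in Portnoy's work on exponential families [Por88]. The third row of the table is the diffusion counterpart of these results. The first two rows show that, in every fixed dimension, a diffusion passes this barrier by a power of $T$.

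Our proofs use the Poisson equation, a standard tool for additive functionals. We also split time integrals according to short-time bounds on the transition density, a device known from invariant density estimation [DR07, Str18].

After fixing notation and assumptions, we state the expansion of the adaptive Lasso and the thresholds in Section 2. Section 3 shows that the thresholds are attained, and Section 4 introduces the refitted estimator. The auxiliary results are proved in Section 5.

### 1.1 Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product of vectors and matrices, $\|\cdot\|_{\rm op}$ for the operator norm, and ${}^\star$ for transposition. For a matrix-valued function $U$ we set $\|\nabla U\|^2=\sum_i\|\partial_iU\|^2$. The norm $\|\cdot\|_{L^r}$ refers to the invariant law $\mu$ for functions and to $\mathbb P$ for random variables. The semigroup of $X$ is $P_t$, and its generator is $\mathcal L=\frac12\Delta-\langle b,\nabla\rangle$, where $b=b_{\theta_0}$.

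Limits are taken as $T\to\infty$. The model may change with $T$, but the constants $\Lambda,K,\varkappa,M$ below may not. The constants $c,C>0$ depend only on these, and also on $d$ when $(\mathcal A_3')$ is in force. We write $x\asymp y$ if $cy\le x\le Cy$.

### 1.2 The model and standing assumptions

Let $\Phi^{\mathcal S}(x)$ be the $d\times s$ matrix with columns $\phi_j(x)$, $j\in\mathcal S$. The active block of the Fisher information is $\mathcal I=\mathbb E[\Phi^{\mathcal S}(X_0)^\star\Phi^{\mathcal S}(X_0)]$.

**Assumption $(\mathcal A_1)$:** The functions $\phi_j$ are smooth, $b$ is $\Lambda$-Lipschitz, and $X$ is stationary with law $\mu$.

**Assumption $(\mathcal A_2)$:** We have $s\ge2$ and $s\log^2T=o(T)$. The smallest eigenvalue $\tau_{\min}$ of $\mathcal I$ is positive, and $\Psi=(\psi_1,\dots,\psi_s):=\Phi^{\mathcal S}\mathcal I^{-1/2}$ satisfies $\sup_x\|\Psi(x)\|^2\le Ks$.

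**Assumption $(\mathcal A_3)$:** The Poincaré inequality $2\varkappa\operatorname{Var}_\mu(g)\le\|\nabla g\|_{L^2}^2$ holds.

For the results that depend on the dimension we use instead the dissipativity condition of [MPP25].

**Assumption $(\mathcal A_3')$:** The dimension $d$ is fixed, and $\langle b(x),x\rangle\ge M\|x\|^2$ with $M>0$.

**Remark 1.1.** Lemma 5.1 shows that $(\mathcal A_3')$ implies $(\mathcal A_3)$. If $\langle b(x)-b(y),x-y\rangle\ge M\|x-y\|^2$, it is classical that $(\mathcal A_3)$ holds with $\varkappa=M$ in every dimension.

The bound in $(\mathcal A_2)$ holds for any uniformly bounded dictionary with $\tau_{\min}\ge c$. It takes the place of the sub-Gaussian Assumption $(\mathcal C)$ of [MPP25], and it does not cover linear functions $\phi_j$, $j\geq1$. No bound is imposed on the derivatives of the individual $\phi_j$. □

For an interval $J$ we put
$$G_J=\frac1{|J|}\int_J\Psi(X_t)^\star\Psi(X_t)\,dt,\qquad \varepsilon_J=\frac1{|J|}\int_J\Psi(X_t)^\star dW_t .$$
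We abbreviate $\varepsilon=\varepsilon_{[0,T]}$ and $D=G_{[0,T]}-\mathrm{Id}$.

## 2 Main results

For a deterministic $\alpha\in\mathbb R^s\setminus\{0\}$, let $\mathfrak s^2=\alpha^\star\mathcal I^{-1}\alpha$, and let $a=\mathcal I^{-1/2}\alpha/\mathfrak s$ be the associated unit vector. We compare the standardised error with its martingale approximation:
$$Z_T(\alpha)=\sqrt T\,\mathfrak s^{-1}\alpha^\star(\widehat\theta_{\mathcal S}-\theta_{0,\mathcal S}),\qquad Z_T^0(\alpha)=-\sqrt T\,a^\star\varepsilon .$$
Their difference is governed by the matrix-valued functions
$$H=\Psi^\star\Psi-\mathrm{Id},\qquad U=\int_0^\infty P_tH\,dt .$$
Define the *bias vector* $\mathfrak b\in\mathbb R^s$ and the number $\mathfrak r$ by
$$\mathfrak b^j=\sum_{k=1}^s\int\langle\nabla U_{jk},\psi_k\rangle\,d\mu,\qquad \mathfrak r=1+\|\mathfrak b\|^2+\|\nabla U\|_{L^2}^2. \tag{2.1}$$
They are finite by Lemma 5.3. Replacing $\Psi$ by $\Psi O$, with $O$ orthogonal, replaces $\mathfrak b$ by $O^\star\mathfrak b$. Hence $\|\mathfrak b\|$ and $\mathfrak r$ depend only on $b$ and on the span of the active functions.

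The penalty is subject to the following condition.

**Assumption $(\mathcal B)$:** We have $\sup_x\|\phi_j(x)\|\le K$ for all $j\in\{1,\dots,p\}\setminus\mathcal S$, and, in probability,
$$\frac{\sqrt T\,\lambda\|w_{\mathcal S}\|}{\sqrt{\tau_{\min}}}\to0,\qquad \frac{\sqrt T\,\lambda\min_{j\notin\mathcal S}w_j}{\sqrt{s+\log p}}\to\infty .$$

**Remark 2.1.** The first limit makes the shrinkage of the active coefficients negligible, as is also required in [MPP25]. Let $\theta_{\min}=\min_{j\in\mathcal S}|\theta_0^j|$. Suppose that $w_j=|\widetilde\theta^j|^{-\gamma}$ for a pre-estimator with $\|\widetilde\theta-\theta_0\|_\infty=O_{\mathbb P}(1/r_T)$ and $r_T\theta_{\min}\to\infty$. Then a suitable $\lambda$ exists whenever $s(s+\log p)=o(\tau_{\min}(r_T\theta_{\min})^{2\gamma})$. The maximum likelihood estimator on the true support is the special case $p=s$, $\lambda=0$, in which the conditions on $j\notin\mathcal S$ are void. □

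Our first theorem identifies the bias.

**Theorem 2.2.** *Assume $(\mathcal A_1)$–$(\mathcal A_3)$ and $(\mathcal B)$. Then $\mathbb P(\widehat\theta_{\mathcal S^C}=0)\to1$, and the following hold.*

*(i) $\sup_\alpha|Z_T(\alpha)-Z_T^0(\alpha)|=O_{\mathbb P}(\sqrt{\mathfrak r/T})+o_{\mathbb P}(1)$.*

*(ii) For every deterministic sequence $\alpha$, we have $Z_T^0(\alpha)\to_D\mathcal N(0,1)$ and*
$$Z_T(\alpha)=Z_T^0(\alpha)+\frac{a^\star\mathfrak b}{\sqrt T}+O_{\mathbb P}\Big(\frac{\sqrt{\mathfrak r\,s\log s}}{T}\Big)+o_{\mathbb P}(1). \tag{2.2}$$

*(iii) The estimator $\widehat\theta$ is sign consistent if $\sqrt{(\log s)/T}+\sqrt{\mathfrak r}/T=o(\theta_{\min}\sqrt{\tau_{\min}})$.*

*Proof.* By Proposition 5.2, $\|D\|_{\rm op}=O_{\mathbb P}(\sqrt{s\log s/T})=o_{\mathbb P}(1)$. We may therefore work on the event $\|D\|_{\rm op}\le1/2$.

Let $\bar\theta$ minimise the penalised criterion among vectors supported in $\mathcal S$, and put $\delta=\mathcal I^{1/2}(\bar\theta_{\mathcal S}-\theta_{0,\mathcal S})$. The Karush–Kuhn–Tucker conditions read
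$$(\mathrm{Id}+D)\delta+\varepsilon=-\lambda\mathcal I^{-1/2}z,\qquad |z^j|\le w_j .$$
The first limit in $(\mathcal B)$ then gives
$$\|\delta+(\mathrm{Id}+D)^{-1}\varepsilon\|\le2\lambda\|w_{\mathcal S}\|/\sqrt{\tau_{\min}}=o_{\mathbb P}(T^{-1/2}). \tag{2.3}$$
Since $\mathbb E\|\varepsilon\|^2=s/T$, it follows that $\|\delta\|=O_{\mathbb P}(\sqrt{s/T})$.

For $j\notin\mathcal S$,
$$\partial_jL_T(\bar\theta)=\frac1T\int_0^T\phi_j(X_t)^\star dW_t+\frac1T\int_0^T\phi_j(X_t)^\star\Psi(X_t)\delta\,dt .$$
The first term is $O_{\mathbb P}(\sqrt{(\log p)/T})$ uniformly in $j$, by the exponential inequality for continuous martingales. The second is at most $2K\|\delta\|$ in absolute value, by Cauchy–Schwarz. By the second limit in $(\mathcal B)$, with probability tending to one, $|\partial_jL_T(\bar\theta)|<\lambda w_j$ for all $j\notin\mathcal S$. On this event $\bar\theta$ is the unique global minimiser, so $\widehat\theta=\bar\theta$ and $Z_T(\alpha)=\sqrt T\,a^\star\delta$.

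Next we use the identities
$$-(\mathrm{Id}+D)^{-1}\varepsilon=-\varepsilon+(\mathrm{Id}+D)^{-1}D\varepsilon=-\varepsilon+D\varepsilon-(\mathrm{Id}+D)^{-1}D\,D\varepsilon. \tag{2.4}$$
Proposition 5.5 with $Q=\mathrm{Id}$ and with $Q=a^\star$, together with Lemma 5.3, yields
$$\|D\varepsilon\|=O_{\mathbb P}(\sqrt{\mathfrak r}/T),\qquad a^\star(D\varepsilon-\mathfrak b/T)=O_{\mathbb P}(\sqrt s/T)=o_{\mathbb P}(T^{-1/2}).$$
In view of (2.3), the first identity in (2.4) proves (i), and the second proves (2.2).

The variable $Z_T^0(\alpha)$ is the terminal value of a continuous martingale whose quadratic variation $1+a^\star Da$ tends to one in probability. It is therefore asymptotically standard normal.

Finally, the exponential inequality gives $\max_j|Z_T^0(e_j)|=O_{\mathbb P}(\sqrt{\log s})$. Since $\mathfrak s\le\tau_{\min}^{-1/2}$ for $\alpha=e_j$, part (iii) follows from (i). ∎

The second theorem shows how the dimension limits the bias.

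**Theorem 2.3.** *Assume $(\mathcal A_1)$, $(\mathcal A_2)$ and $(\mathcal B)$, and set*
$$\beta(s)=\begin{cases}s&\text{under }(\mathcal A_3),\\ s^{1-1/d}&\text{under }(\mathcal A_3')\text{ with }d\ge3,\\ \sqrt s\,\log^2s&\text{under }(\mathcal A_3')\text{ with }d\le2.\end{cases}$$
*Then $\mathfrak r\le C\beta(s)^2$. If $\beta(s)^2=o(T)$, then $\sup_\alpha|Z_T(\alpha)-Z_T^0(\alpha)|=o_{\mathbb P}(1)$, and $Z_T(\alpha)\to_D\mathcal N(0,1)$ for every deterministic sequence $\alpha$.*

*Proof.* Under $(\mathcal A_3)$, Lemma 5.3 gives $\|\nabla U\|_{L^2}^2\le Cs^2$. For unit vectors $a$ it also gives
$$|a^\star\mathfrak b|\le\|\nabla(a^\star U)\|_{L^2}\|\Psi\|_{L^2}\le Cs .$$
Under $(\mathcal A_3')$ the bound on $\mathfrak r$ is Proposition 5.4, and $(\mathcal A_3)$ holds by Lemma 5.1. The conclusion follows from Theorem 2.2. ∎

**Remark 2.4.** The two theorems also give a criterion for an individual model. Suppose that $\beta(s)^2s\log s=o(T^2)$. Then (2.2) shows that $Z_T(\alpha)\to_D\mathcal N(0,1)$ for all sequences $\alpha$ *if and only if* $\|\mathfrak b\|^2=o(T)$. □

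## 3 Examples attaining the thresholds

We now show that the first two cases of Theorem 2.3 cannot be improved. In fixed dimension the example is a potential built from local bumps. The height of each bump is overestimated by an amount that is negligible on its own, but these errors accumulate in the average height.

**Theorem 3.1.** *Let $s\to\infty$ with $s\log^2T=o(T)$. Suppose that either*

*(a) $d\ge3$ is fixed and $\beta(s)=s^{1-1/d}$, or*

*(b) $d=s$ and $\beta(s)=s$.*

*Then there is a model (1.1) satisfying $(\mathcal A_1)$–$(\mathcal A_3)$, and $(\mathcal A_3')$ in case (a), in which $\phi_0(x)=x$, the other $\phi_j$ are uniformly bounded, all active coefficients equal $cs^{-1/2}$, and $\|\mathfrak b\|\asymp\beta(s)$. Under $(\mathcal B)$, the contrast $\alpha=\mathcal I^{1/2}\mathfrak b$ satisfies*
$$Z_T(\alpha)=Z_T^0(\alpha)+(1+o_{\mathbb P}(1))\frac{\|\mathfrak b\|}{\sqrt T}+o_{\mathbb P}(1). \tag{3.1}$$
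*Consequently, $Z_T(\alpha)\to_D\mathcal N(0,1)$ if and only if $\beta(s)^2=o(T)$. If $\beta(s)^2/T\to\infty$, then $Z_T(\alpha)\to\infty$ in probability.*

*Proof.* It suffices to construct models with $\|\mathfrak b\|\ge c\beta(s)$. Indeed, Theorem 2.3 then gives $\mathfrak r\le C\beta(s)^2\le C\|\mathfrak b\|^2$, and (3.1) follows from (2.2) because $s\log s=o(T)$. We describe only the active functions. Inactive ones may be added freely.

*Case (a).* Fix a smooth, nonzero $v\ge0$ with compact support in $(0,1)^d$. Let $n=\lceil s^{1/d}\rceil$, choose distinct $z_1,\dots,z_{s-1}\in\{0,\dots,n-1\}^d$, and put
$$\varphi_j(x)=\sqrt s\,(\nabla v)(nx-z_j)\quad(j<s),\qquad\varphi_s(x)=(\nabla v)(x+\mathbf 1),$$
where $\mathbf 1=(1,\dots,1)^\star$. These fields have disjoint supports.

Let $O$ be an orthogonal $s\times s$ matrix with entries bounded by $\sqrt{2/s}$ and last row $s^{-1/2}\mathbf 1^\star$. The discrete cosine matrix, with its rows reordered, is an example. Set
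$$\Phi^{\mathcal S}=(\varphi_1,\dots,\varphi_s)\,O,\qquad \theta_{0,\mathcal S}=cs^{-1/2}\mathbf 1 .$$
The columns of $\Phi^{\mathcal S}$ are uniformly bounded. The drift is $b=\nabla V$ with $V(x)=\frac12\|x\|^2+c\,v(x+\mathbf 1)$. It does not depend on $T$, and it satisfies $(\mathcal A_3')$ if $c$ is small. The density of $\mu$ is proportional to $e^{-2V}$, so it is bounded above and below on $[-1,1]^d$.

We compute $\|\mathfrak b\|$ in the orthonormal basis $\psi_j=\varphi_j/\|\varphi_j\|_{L^2}$. Since $\|\varphi_j\|_{L^2}\asymp1$ and the supports are disjoint, $(\mathcal A_2)$ holds. For $j<s$ we have $\psi_j=\nabla v_j$, where
$$v_j(x)=h_j\,v(nx-z_j),\qquad h_j\asymp n^{d/2-1}.$$
The matrices $H$ and $U$ are diagonal. Integrating by parts and using $\mathcal LU_{jj}=-H_{jj}$, we obtain
$$\mathfrak b^j=\int\langle\nabla U_{jj},\nabla v_j\rangle\,d\mu=2\int v_j\big(\|\nabla v_j\|^2-1\big)\,d\mu\ge c\,h_j^3n^{2-d}-C\,h_jn^{-d}\ge c\,h_j$$
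for large $s$. Hence $\|\mathfrak b\|\ge c\sqrt s\,n^{d/2-1}\ge cs^{1-1/d}$.

*Case (b).* Take $\phi_1=e_1$ and $\phi_k(x)=e_k+\sin(x^k)\,e_1$ for $2\le k\le s$, and let all coefficients equal $\vartheta=1/(2\sqrt s)$. Then $\|\nabla b-\mathrm{Id}\|_{\rm op}\le1/2$, so $(\mathcal A_1)$ and $(\mathcal A_3)$ hold with $\Lambda=3/2$ and $\varkappa=1/2$.

The coordinates $X^2,\dots,X^s$ are independent Ornstein–Uhlenbeck processes with law $\mathcal N(-\vartheta,1/2)$. Put $m=\mathbb E\sin X_0^2$ and $\sigma^2=1+\operatorname{Var}(\sin X_0^2)\in[1,2]$, where $X_0^2$ is the second coordinate. An orthonormal basis of the span is
$$\psi_1=e_1,\qquad\psi_k=\sigma^{-1}\big(e_k+(\sin x^k-m)e_1\big),$$
and it satisfies $(\mathcal A_2)$ with $K=5$. We have $H_{11}=0$ and $H_{1k}=(\sin x^k-m)/\sigma$. Thus $\nabla P_tH_{1k}(x)=\sigma^{-1}e^{-t}\,\mathbb E_x[\cos X_t^k]\,e_k$, and
$$\mathfrak b^1=(s-1)\,\sigma^{-2}e^{-1/4}\cos\vartheta\ge cs .\qquad∎$$

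**Remark 3.2.** In both examples $\tau_{\min}\ge c$. At the critical scale $T\asymp\beta(s)^2$, Theorem 2.2(iii) shows that the adaptive Lasso still recovers all signs, while its limit laws are shifted Gaussians. For $T=o(\beta(s)^2)$, the usual confidence interval for $\alpha^\star\theta_{0,\mathcal S}$ has coverage tending to zero. By Remark 2.1, the same happens to the maximum likelihood estimator on the true support. □

## 4 A refitted estimator

The failure in Theorem 3.1 can be avoided by making sure that each piece of noise is multiplied only by Gram matrices that it has barely influenced. Related ideas are double cross-fitting for independent data [NR18] and online debiasing [DJM23]. Here the correction is iterated $\log T$ times, which allows $s$ to be nearly of order $T$.

Let $\widehat{\mathcal S}$ be the support of $\widehat\theta$. For an interval $J$, let $L_J$ be the criterion $L_T$ with the time average taken over $J$, restricted to vectors supported in $\widehat{\mathcal S}$. Let $C_J$ be its Hessian. Put
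$$\eta=\Big(\frac{|\widehat{\mathcal S}|\log^2T}{T}\Big)^{1/4},\qquad \ell=\frac{\eta T}{\log T},\qquad m=\lceil\log T\rceil .$$
Divide $[0,T]$, from left to right, into an interval $J_0$ of length $\ell$ followed by $m+1$ rounds. Round $k$ consists of an unused interval of length $\ell$, then an interval $J_k'$, then an interval $J_k$. For $k\le m$ we take $|J_k'|=|J_k|=\ell$. In the last round $|J_{m+1}'|=\eta T$, and $J_{m+1}$ is all the remaining time. Define
$$\theta_{(0)}=\operatorname*{arg\,min}L_{J_0},\qquad\theta_{(k)}=\theta_{(k-1)}-C_{J_k'}^{-1}\nabla L_{J_k}(\theta_{(k-1)}),\qquad\check\theta=\theta_{(m+1)} .$$
If one of these steps is not well defined, set $\check\theta=0$.

**Theorem 4.1.** *Assume $(\mathcal A_1)$–$(\mathcal A_3)$ and $\mathbb P(\widehat{\mathcal S}=\mathcal S)\to1$. Then, for every deterministic sequence $\alpha$,*
$$\sqrt T\,\mathfrak s^{-1}\alpha^\star(\check\theta_{\mathcal S}-\theta_{0,\mathcal S})\to_D\mathcal N(0,1).$$

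*Proof.* We may run the construction with $\mathcal S$ in place of $\widehat{\mathcal S}$. Then $\eta\to0$, $\ell=\eta^{-3}s\log T$ and $|J_{m+1}|=T(1-O(\eta))$. The errors $\delta_k=\mathcal I^{1/2}(\theta_{(k)}-\theta_0)_{\mathcal S}$ satisfy $\delta_0=-G_{J_0}^{-1}\varepsilon_{J_0}$ and
$$\delta_k=R_k\delta_{k-1}-B_k\varepsilon_{J_k},\qquad B_k=G_{J_k'}^{-1},\qquad R_k=B_k(G_{J_k'}-G_{J_k}). \tag{4.1}$$

Call $J$ *bad* if $\|G_J-\mathrm{Id}\|_{\rm op}>1/8$. By Proposition 5.2 with $r=\log T$ and Markov's inequality, each of our intervals is bad with probability at most $(C\eta^{3/2})^{\log T}\le1/T$. The following modifications therefore change the sequence (4.1) only with probability $o(1)$:

- set $\delta_0=0$ if $J_0$ is bad;
- set $B_k=\mathrm{Id}$ if $J_k'$ is bad;
- set $R_k=0$ if $J_k'$ or $J_k$ is bad.

Now $\|B_k\|_{\rm op}\le2$ and $\|R_k\|_{\rm op}\le1/2$. By (4.1) and (5.4) below, $\|\delta_k\|_{L^4}\le C\sqrt{s/\ell}\le C$ for all $k$.

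Let $\sigma_k^2=\|\mathbb E[\delta_k\delta_k^\star]\|_{\rm op}$. The matrix $R_k$ depends only on the path after the unused interval of round $k$, while $\delta_{k-1}$ is determined before that interval. The decoupling inequality (5.2) gives, for unit vectors $a$,
$$\mathbb E(a^\star R_k\delta_{k-1})^2=\mathbb E\langle\delta_{k-1}\delta_{k-1}^\star,\,R_k^\star aa^\star R_k\rangle\le\sigma_{k-1}^2\,\mathbb E\|R_k\|_{\rm op}^2+Ce^{-\varkappa\ell}. \tag{4.2}$$
The last term is $o(1/T)$. Since $B_k$ is known at the beginning of $J_k$, Itô's isometry gives
$$\mathbb E(a^\star B_k\varepsilon_{J_k})^2=|J_k|^{-1}\,\mathbb E[a^\star B_kG_{J_k}B_ka]\le C/|J_k| .$$
Hence $\sigma_k\le\sigma_{k-1}/2+C\ell^{-1/2}$. As $\sigma_0\le C\sqrt{s/\ell}$ and $2^m\ge\sqrt s$, we conclude that $\sigma_m^2\le C/\ell$.

In the last round, Proposition 5.2 gives $\mathbb E\|R_{m+1}\|_{\rm op}^2\le Cs\log T/(\eta T)$. By (4.2),
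$$T\,\mathbb E(a^\star R_{m+1}\delta_m)^2\le C\,\frac{s\log^2T}{\eta^2T}+o(1)=C\eta^2+o(1)\to0 .$$
The remaining term $\sqrt T\,a^\star B_{m+1}\varepsilon_{J_{m+1}}$ is the terminal value of a continuous martingale. Its quadratic variation is $T|J_{m+1}|^{-1}a^\star B_{m+1}G_{J_{m+1}}B_{m+1}a$, which tends to one in probability. This proves the claim. ∎

**Remark 4.2.** The exponent one in the condition $s\log^2T=o(T)$ cannot be raised in any fixed dimension. Let $b(x)=x$ and $s\ge T^{1+2\gamma}$ with $\gamma>0$. The region $\{\|x\|^2>(1+\gamma)\log T\}$ has mass $T^{-1-\gamma+o(1)}$, so the bound on $\Psi$ in $(\mathcal A_2)$ permits an active function supported there. Since $\max_{t\le T}\|X_t\|^2/\log T\to1$ in probability, the path misses this region with probability tending to one. The likelihood then does not depend on the corresponding coefficient. We do not claim that the powers of the logarithm are optimal, here or in the case $d\le2$ of Theorem 2.3. □

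## 5 Auxiliary results and proofs

### 5.1 Properties of the semigroup

We first collect four standard facts. Assumption $(\mathcal A_3)$ implies
$$\|P_tg\|_{L^2}\le e^{-\varkappa t}\|g\|_{L^2}\qquad\text{if }\mu(g)=0. \tag{5.1}$$
Let $F$ be an $\mathcal F_t$-measurable random matrix, and let $F'$ be a matrix-valued functional of $(X_u)_{u\ge t+h}$. By the Markov property and (5.1),
$$\big|\mathbb E\langle F,F'\rangle-\langle\mathbb EF,\mathbb EF'\rangle\big|\le e^{-\varkappa h}\|F\|_{L^2}\|F'\|_{L^2}. \tag{5.2}$$
For bounded measurable $g$, the Bismut–Elworthy–Li formula [EL94] states that
$$\nabla P_tg(x)=\mathbb E_x[g(X_t)\,\xi_t],\qquad\xi_t=\frac1{t\wedge1}\int_0^{t\wedge1}(\partial_xX_u)^\star dW_u, \tag{5.3}$$
where $\|\partial_xX_u\|_{\rm op}\le e^{\Lambda u}$. In particular, $\|\nabla P_tg\|^2\le e^{2\Lambda}t^{-1}P_t(g^2)$ for $t\le1$.

Finally, a continuous vector-valued martingale $Y$ with $Y_0=0$ satisfies the Burkholder–Davis–Gundy inequality with a constant free of the dimension:
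$$\|Y_t\|_{L^r}\le C\sqrt r\,\big\|(\operatorname{tr}\langle Y\rangle_t)^{1/2}\big\|_{L^r},\qquad r\ge2. \tag{5.4}$$

**Lemma 5.1.** *Under $(\mathcal A_1)$ and $(\mathcal A_3')$, Assumption $(\mathcal A_3)$ holds. Moreover, $\int e^{M\|x\|^2/2}d\mu\le C$, and the transition density satisfies $p_t(x,y)\le C(t\wedge1)^{-d/2}$.*

*Proof. Moments.* Let $V_\gamma(x)=e^{\gamma\|x\|^2}$ and $V=V_{M/2}$. For $0<\gamma\le M/2$ we have $\mathcal LV_\gamma\le\gamma(d-M\|x\|^2)V_\gamma$. This gives $\mathcal LV\le C-V$, and hence $\mu(V)\le C$. With $\gamma(t)=\frac M2e^{-Mt}$, it also shows that $\exp(d\int_0^t\gamma)\,V_{\gamma(t)}$ is a supersolution of $\partial_tu=\mathcal Lu$. Therefore $P_tV\le e^{d/2}V_{\gamma(t)}$.

*Density.* Let $t\le1/(3\Lambda)$. Write $W_u=W_u^\circ+uz/t$ on $[0,t]$, where $z=W_t$ is independent of the bridge $W^\circ$. For fixed $X_0$ and $W^\circ$, Gronwall's inequality gives
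$$\|\partial_zX_t-\mathrm{Id}\|_{\rm op}\le e^{\Lambda t}-1\le1/2 .$$
So $z\mapsto X_t$ is a diffeomorphism with Jacobian at least $2^{-d}$, and $p_t\le2^d(2\pi t)^{-d/2}$. The Chapman–Kolmogorov equation extends the bound to larger $t$.

*Poincaré inequality.* Wang's Harnack inequality [Wan97] states that
$$|P_1g(x)|^r\le e^{C_\Lambda\|x-y\|^2}P_1(|g|^r)(y),\qquad r\ge2,$$
where $C_\Lambda$ depends only on $\Lambda$. Integrate over $y$ in a fixed ball of $\mu$-mass at least $1/2$, and take $r=\max(2,4C_\Lambda/M)$. This gives $|P_1g|\le C\|g\|_{L^r}V$.

Applied to indicators, the Harnack inequality also shows that the total variation distance between $P_1(x,\cdot)$ and $P_1(y,\cdot)$ is bounded away from one on each sublevel set of $V$. Together with $\mathcal LV\le C-V$, these are the hypotheses of the quantitative Harris theorem [DMPS18, Section 18.4]. It yields $|P_tf-\mu(f)|\le Ce^{-ct}V$ whenever $|f|\le V$.

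Choose $t_1$ with $r\gamma(t_1)\le M/2$, so that $\|P_{t_1}V\|_{L^r}\le C$. For centred $g$ we obtain
$$\|P_{t_1+t+1}g\|_{L^r}\le Ce^{-ct}\|g\|_{L^r}\|P_{t_1}V\|_{L^r}\le Ce^{-ct}\|g\|_{L^r}.$$
The operator $P_t-\mu$ has norm at most $2$ on $L^1$. By Riesz–Thorin interpolation, there is $t\le C$ such that $\operatorname{Var}_\mu(P_tg)\le\frac12\operatorname{Var}_\mu(g)$ for all $g$. The standard local inequality $P_t(g^2)-(P_tg)^2\le te^{2\Lambda t}P_t\|\nabla g\|^2$ now gives
$$\operatorname{Var}_\mu(g)\le C\|\nabla g\|_{L^2}^2+\tfrac12\operatorname{Var}_\mu(g).\qquad∎$$

From now on we assume $(\mathcal A_1)$–$(\mathcal A_3)$. Note that $\mu(H)=0$, $\sup_x\|H(x)\|\le Cs$ and $\mu(H^2)\preceq Ks\,\mathrm{Id}$.

### 5.2 Concentration of the active block

We use the matrix Bernstein inequality of Neeman, Shi and Ward [NSW24] in the following form. Let $(\zeta_k)$ be a stationary Markov chain whose transition operator has norm at most $\varrho<1$ on centred square-integrable functions. Let $F$ take values in the symmetric $s\times s$ matrices, with $\mathbb EF(\zeta_1)=0$, $\|F\|_{\rm op}\le m$ and $\|\mathbb EF(\zeta_1)^2\|_{\rm op}\le v$. Then, for an absolute constant $c$,
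$$\mathbb P\Big(\Big\|\sum_{k=1}^nF(\zeta_k)\Big\|_{\rm op}\ge x\Big)\le2s^2\exp\Big(-\frac{c(1-\varrho)x^2}{nv+mx}\Big). \tag{5.5}$$

**Proposition 5.2.** *If $r\ge\max(2,\log s)$ and $|J|\ge sr$, then $(\mathbb E\|G_J-\mathrm{Id}\|_{\rm op}^r)^{1/r}\le C\sqrt{sr/|J|}$.*

*Proof.* By stationarity we may take $J=[0,nh]$ with $n\in\mathbb N$ and $h\in[1,2]$. Then
$$G_J-\mathrm{Id}=\frac1{nh}\int_0^h\sum_{k=0}^{n-1}H(X_{u+kh})\,du .$$
For each $u$, apply (5.5) with $\varrho=e^{-\varkappa}$ and $m=v=Cs$. Integrating the tail shows that the operator norm of the sum has $L^r$-norm at most $C(\sqrt{nsr}+sr)$. Minkowski's inequality completes the proof. ∎

### 5.3 The Poisson equation and the size of the bias

For a deterministic matrix $Q$ with $s$ columns, put $\mathfrak D_Q=\|\nabla(QU)\|_{L^2}^2$.

**Lemma 5.3.** *The function $U$ is smooth, solves $\mathcal LU=-H$, and satisfies $\|U\|_{L^4}+\|\nabla U\|_{L^4}\le Cs$. Moreover,*
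$$2\varkappa\|QU\|_{L^2}^2\le\mathfrak D_Q=2\int_0^\infty\mathbb E\langle QH(X_0),QH(X_t)\rangle\,dt\le Cs\|Q\|^2. \tag{5.6}$$

*Proof.* Interpolating between (5.1) and the uniform bound on $H$ gives $\|P_tH\|_{L^4}\le Cse^{-\varkappa t/2}$. Writing $P_t=P_{t\wedge1}P_{(t-1)_+}$ and using the gradient bound after (5.3), we get
$$\|\nabla P_tH\|_{L^4}\le Cs\,(t\wedge1)^{-1/2}e^{-\varkappa t/2}. \tag{5.7}$$
Integration in $t$ gives the $L^4$ bounds. The density of $\mu$ is smooth and positive, so $\mathcal LU=-H$ holds in the sense of distributions. By elliptic regularity, $U$ is smooth.

Itô's formula for $\|QU(X_t)\|^2$ and stationarity give $\mathfrak D_Q=2\int\langle QH,QU\rangle\,d\mu$, which is the identity in (5.6). By (5.1), this quantity is at most $2\varkappa^{-1}\|QH\|_{L^2}^2\le Cs\|Q\|^2$. The first inequality in (5.6) is $(\mathcal A_3)$, since $\mu(U)=0$. ∎

The next proposition is the only place where the exponent $1-1/d$ is produced. Its proof shows that the kernel $\Psi(X_0)\Psi(X_t)^\star$ starts to decay by time $s^{-2/d}$, whatever the dictionary.

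**Proposition 5.4.** *Under $(\mathcal A_3')$ we have $\mathfrak r\le Cs^{2-2/d}$ if $d\ge3$, and $\mathfrak r\le Cs\log^4s$ if $d\le2$.*

*Proof.* Let $\rho$ be the density of $\mu$, and put
$$\pi(x,y)=\frac{\|\Psi(x)\Psi(y)^\star\|}{Ks}\in[0,1],\qquad q_t=\min\Big\{1,\frac{(t\wedge1)^{-d/2}}s\Big\},\qquad h_t=q_t\log^{1+d/2}\frac e{q_t}.$$

*Step 1: decay of the kernel.* Since $\mu(\Psi^\star\Psi)=\mathrm{Id}$,
$$\int\pi(x,y)^2\rho(x)\,dx=\frac{\|\Psi(y)\|^2}{(Ks)^2}\le\frac1{Ks}.$$
By the density bound in Lemma 5.1, the integral $\int\pi(x,y)^2\rho(x)p_t(x,y)\,dx$ is therefore at most $C(t\wedge1)^{-d/2}/s$. By invariance it is also at most $\rho(y)$. Use the first bound for $\|y\|\le R$ and the second for $\|y\|>R$. When $q_t<1$, the choice $R^2=2M^{-1}\log(e/q_t)$ gives
$$\mathbb E\,\pi(X_0,X_t)^2\le Cq_tR^d+Ce^{-MR^2/2}\le Cq_t\log^{d/2}(e/q_t). \tag{5.8}$$
When $q_t=1$, the final bound is trivial.

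The variable $\zeta=(t\wedge1)\|\xi_t\|^2$ satisfies $\mathbb P(\zeta>x)\le Ce^{-cx}$, by (5.3) and (5.4). Splitting at $x=C\log(e/q_t)$ and using $\pi\le1$, we obtain
$$\mathbb E[\zeta\,\pi(X_0,X_t)^2]\le x\,\mathbb E\,\pi(X_0,X_t)^2+\mathbb E[\zeta\mathbf 1_{\{\zeta>x\}}]\le Ch_t. \tag{5.9}$$

*Step 2: reduction to time integrals.* Write $\mathfrak b=\int_0^\infty\mathfrak b_t\,dt$, where $\mathfrak b_t$ is defined by (2.1) with $P_tH$ in place of $U$. For a unit vector $a$, formula (5.3) gives
$$a^\star\mathfrak b_t=\sum_k\int\big\langle\nabla P_t\langle\psi_k,\Psi a\rangle,\psi_k\big\rangle\,d\mu=\mathbb E\big[\xi_t^\star\,\Psi(X_0)\Psi(X_t)^\star\,\Psi(X_t)a\big].$$
Since $\mathbb E\|\Psi(X_t)a\|^2=1$, Cauchy–Schwarz and (5.9) yield $\|\mathfrak b_t\|\le Cs\sqrt{h_t/(t\wedge1)}$. Also, by (5.8),
$$\mathbb E\langle H(X_0),H(X_t)\rangle=\mathbb E\|\Psi(X_0)\Psi(X_t)^\star\|^2-s\le Cs^2h_t .$$
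By (5.1) and (5.7), the times $t\ge t_*:=C\log s$ contribute $O(1)$ to $\mathfrak b$ and to the integral in (5.6) with $Q=\mathrm{Id}$. Hence
$$\|\mathfrak b\|\le C+Cs\int_0^{t_*}\sqrt{\frac{h_t}{t\wedge1}}\,dt,\qquad\|\nabla U\|_{L^2}^2\le C+Cs^2\int_0^{t_*}h_t\,dt .$$

*Step 3: evaluation.* The interval $[1,t_*]$ contributes at most $C\sqrt s\log^{(d+6)/4}s$ to the first bound and $Cs\log^{2+d/2}s$ to the second. On $[0,1]$ substitute $t=s^{-2/d}u$, so that $q_t=\min(1,u^{-d/2})$. The two contributions are at most
$$Cs^{1-1/d}\Big(1+\int_1^{s^{2/d}}u^{-\frac12-\frac d4}\log^{\frac{d+2}4}(eu)\,du\Big),\qquad Cs^{2-2/d}\Big(1+\int_1^{s^{2/d}}u^{-\frac d2}\log^{\frac{d+2}2}(eu)\,du\Big).$$
For $d\ge3$ both integrals are bounded, and the contributions of $[1,t_*]$ are of smaller order. For $d\le2$ the two expressions are at most $C\sqrt s\log^2s$ and $Cs\log^3s$. This proves the proposition. ∎

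### 5.4 Bound for the quadratic term

It remains to show that $D\varepsilon$ concentrates around $\mathfrak b/T$.

**Proposition 5.5.** *For large $T$ and every deterministic matrix $Q$ with $\|Q\|_{\rm op}\le1$,*
$$\mathbb E\,\|Q(D\varepsilon-\mathfrak b/T)\|\le C\sqrt{1+\mathfrak D_Q}\,/\,T .$$

*Proof.* Introduce the martingales
$$Y_t=\int_0^t\Psi(X_u)^\star dW_u,\qquad N_t=\sum_{i=1}^d\int_0^t\partial_iU(X_u)\,dW_u^i .$$
Itô's formula gives $TD=N_T+U(X_0)-U(X_T)$. Let $f=\sum_i\partial_iU\,\Psi^\star e_i$, so that $\mu(f)=\mathfrak b$. By the product rule,
$$T^2D\varepsilon-T\mathfrak b=\big(U(X_0)-U(X_T)\big)Y_T+\int_0^T\big(f(X_t)-\mathfrak b\big)dt+\int_0^TN_t\,dY_t+\int_0^TdN_t\,Y_t .$$
Call the four terms $S_1,\dots,S_4$. We show that $\mathbb E\|QS_i\|\le CT\sqrt{1+\mathfrak D_Q}$ for each $i$, using $s\log^2T\le T$ throughout.

*Terms $S_1$ and $S_2$.* By (5.6) and $\mathbb E\|Y_T\|^2=sT$, we have $\mathbb E\|QS_1\|\le C\sqrt{sT\,\mathfrak D_Q}$. Next, $\|Qf\|\le\|\nabla(QU)\|\,\|\Psi\|$ pointwise. Together with (5.1), this gives $\mathbb E\|QS_2\|^2\le CsT\,\mathfrak D_Q$.

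For the two stochastic integrals we separate the recent past from the distant past. Let $h=4\varkappa^{-1}\log T$ and $t'=(t-h)_+$. If $t\le h$, then $N_{t'}=0$ and $Y_{t'}=0$. By (5.4) and Lemma 5.3,
$$\|N_{t'}\|_{L^4}^2\le Cs^2T,\qquad \|Y_{t'}\|_{L^4}^2\le CsT .$$

*Term $S_3$.* By Itô's isometry, $\mathbb E\|QS_3\|^2=\int_0^T\mathbb E\|QN_t\Psi(X_t)^\star\|^2dt$. Inequality (5.2) gives
$$\mathbb E\|QN_{t'}\Psi(X_t)^\star\|^2=\mathbb E\big\langle N_{t'}Q^\star QN_{t'},(\Psi^\star\Psi)(X_t)\big\rangle\le t'\mathfrak D_Q+CT^{-4}s^3T\le T\mathfrak D_Q+C .$$
For the recent part, $(\mathcal A_2)$ gives
$$\mathbb E\|Q(N_t-N_{t'})\Psi(X_t)^\star\|^2\le Ksh\,\mathfrak D_Q\le CT\mathfrak D_Q .$$
Hence $\mathbb E\|QS_3\|^2\le CT^2(1+\mathfrak D_Q)$.

*Term $S_4$.* Let $\Gamma=\sum_i\partial_iU\,Q^\star Q\,\partial_iU$. This matrix is positive semidefinite, with $\mu(\operatorname{tr}\Gamma)=\mathfrak D_Q$ and $\|\Gamma\|_{L^2}\le\|\operatorname{tr}\Gamma\|_{L^2}\le Cs^2$. By Itô's isometry, $\mathbb E\|QS_4\|^2=\int_0^T\mathbb E[Y_t^\star\Gamma(X_t)Y_t]\,dt$. Since $\mathbb E[Y_{t'}Y_{t'}^\star]=t'\,\mathrm{Id}$, inequality (5.2) gives
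$$\mathbb E[Y_{t'}^\star\Gamma(X_t)Y_{t'}]\le t'\mathfrak D_Q+CT^{-4}s^3T\le T\mathfrak D_Q+C .$$
For the recent part, let $r=2+\log T$, with conjugate exponent $r'$. Interpolation gives
$$\|\operatorname{tr}\Gamma\|_{L^{r'}}\le\mathfrak D_Q^{1-2/r}(Cs^2)^{2/r}\le C(1+\mathfrak D_Q),$$
and (5.4) gives $\|Y_t-Y_{t'}\|_{L^{2r}}^2\le Crsh$. By Hölder's inequality,
$$\mathbb E\big[\operatorname{tr}\Gamma(X_t)\,\|Y_t-Y_{t'}\|^2\big]\le C(1+\mathfrak D_Q)\,s\log^2T\le CT(1+\mathfrak D_Q).$$
Hence $\mathbb E\|QS_4\|^2\le CT^2(1+\mathfrak D_Q)$, which completes the proof. ∎
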